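# An Exponential Barrier for the 100% Rule and Its Additive Extensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The 100% rule of linear programming, and the cone rule by which Fampa and Lee extend it, certify that a basis stays feasible by adding up one contribution per constraint. We bound what any rule of this form can achieve. We allow $r$ running totals, arbitrary convex conditions on the contributions, and full knowledge of the basis. The cone rule has one total, and the conic hull of $r$ cone rules, formed at any $r$ right-hand sides, has $r$.

Suppose that the $m\times m$ basis matrix has bounded condition number (a weaker bound suffices), and that its columns are, on average, bounded away from the coordinate axes. We prove that a valid rule with at most $cm$ totals captures at most a $4e^{-cm}$ fraction of the feasibility cone, by solid angle. Here $c>0$ depends only on the two bounds. With $m$ totals, the whole cone can be captured. For well-conditioned bases of fixed bandwidth, we show that the assumption on the columns is also necessary.

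For the AR(1) precision matrix with fixed correlation, we identify the optimal exponent. No valid rule with $o(m)$ totals improves on the test $\hat b\geq\mathbf 0$ by more than a factor $e^{o(m)}$. At every interior right-hand side, the cone rule improves on it by at most a factor independent of $m$. For this family we also determine, in every dimension, the infimum of the fraction that the cone rule captures. At $m=3$, this proves a formula that Fampa and Lee supported numerically.

## 1. Introduction

A sensitivity report tells its reader how far each right-hand side coefficient may move, one at a time, before the optimal basis becomes infeasible. The 100% rule of Bradley, Hax and Magnanti (1977) turns these ranges into a test for simultaneous changes: express each change as a fraction of its allowance, and add. Fampa and Lee (2026) enlarge the certified region to its closed conic hull, and show that membership can still be tested in linear time.

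Consider the standard-form problem
$$\min\{c^\top x : Ax=b,\ x\geq \mathbf 0\},$$
with $m\geq2$ equations and a feasible basis $\beta$. The non-basic columns and the objective play no part below, so from now on $A$ denotes the basis matrix $A_\beta$. Its columns are $g^1,\ldots,g^m$, and its inverse is $H$. The basis is feasible for exactly the right-hand sides in
$$\mathcal B:=\{d : Hd\geq\mathbf 0\}.$$
For $b\in\mathcal B$, let $[L_i,U_i]:=\{\delta: b+\delta\mathbf e_i\in\mathcal B\}$. The *cone rule* certifies the cone $\mathcal K(b)\subset\mathcal B$ generated by the vectors $b+L_i\mathbf e_i$ and $b+U_i\mathbf e_i$. An infinite bound contributes $-\mathbf e_i$ or $\mathbf e_i$ instead.

Fampa and Lee study when $\mathcal K(b)=\mathcal B$. For $m\geq3$, they show that equality fails for almost every $b$ unless $\mathcal B$ is an orthant. For tridiagonal bases with no zero in the band, it fails for every $b$ once $m\geq4$. They measure the shortfall by the ratio $\sigma_m$ of the solid angles of the two cones, and study it at $m=3$. They close by asking for bounds on $\sigma_m$ for their structured families, and for its asymptotics in $m$.

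A failure of equality leaves much room for improvement. One might choose $b$ well, pool the reports from many right-hand sides, or replace the sum of fractions by a better formula. Our question is how much all of this can gain. For a broad class of bases, the answer is that the captured fraction stays exponentially small until the rule keeps a number of sums proportional to $m$.

**Organization and contributions.** In §2, we define additive rules with $r$ totals, a class that contains all of the improvements just mentioned. In §3, we prove three lemmas. In §4, we combine them into our main result, Theorem 4.1: if the basis satisfies a conditioning bound, and its columns are on average bounded away from the axes, then rules with $cm$ totals capture an exponentially small fraction of $\mathcal B$. This covers standard-normal bases with high probability, as well as non-negative integer bases with bounded row and column sums in which a fixed fraction of the columns have two or more non-zeros. In §5, we prove a converse for well-conditioned banded bases. In §5.1, we find the optimal exponent for the AR(1) family, determine $\sigma_m$ up to a factor independent of $m$ and $b$, and compute its infimum over $b$. In §6, we list what remains open.

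**Notation.** We write $\mathbf e_i$ for a standard unit vector, $\mathbf e$ for the all-ones vector, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. The submatrix of $X$ with rows $T$ and columns $F$ is $X_{TF}$. Positive and negative parts are $v^+$ and $v^-$. The standard normal distribution function is $\Phi$, and $\gamma$ is the standard Gaussian measure on $\mathbb R^m$. For a cone, $\gamma$ is the normalized solid angle. The *share* of a convex set $\mathcal S\subset\mathcal B$ is
$$\sigma(\mathcal S):=\gamma(\mathcal S)/\gamma(\mathcal B),$$
so $\sigma_m=\sigma(\mathcal K(b))$. We use the standard bound $\gamma\{d:|d|>3\sqrt m\}\leq e^{-2m}$.

## 2. Additive rules for the right-hand side

An *additive rule with $r$ totals* is a set of the form
$$\mathcal S=\Bigl\{d\in\mathbb R^m:\ \exists\, z_1,\ldots,z_m\in\mathbb R^r \text{ with } (d_i,z_i,w)\in C_i \text{ for all } i,\text{ where } w=\sum_j z_j\Bigr\},$$
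where $C_1,\ldots,C_m\subset\mathbb R^{1+2r}$ are convex. Thus constraint $i$ contributes $z_i$ to the totals $w$, and is then checked against its own contribution and the totals. The set $\mathcal S$ is convex, and we call the rule *valid* if $\mathcal S\subset\mathcal B$.

The $C_i$ may depend on the basis in any way, and they need not be polyhedral or computable. A rule may ignore some of its totals, so having $r$ totals means needing at most $r$.

**Proposition 2.1.**

(a) *A box has no totals, the 100% region and $\mathcal K(b)$ each have one, and $\mathcal B$ has $m$.*

(b) *If $\mathcal S$ and $\mathcal S'$ have $r$ and $r'$ totals, then $\mathcal S\cap\mathcal S'$ and $\mathcal S+\mathcal S'$ have $r+r'$ totals, and $\bigcup_{\lambda>0}\lambda\mathcal S$ has $r+1$.*

*Proof.* (a) The claim for boxes is immediate. Let $\Delta_i(z):=z[L_i,U_i]$ for $z>0$, and let $\Delta_i(0)$ be the recession cone of $[L_i,U_i]$. The set $\{(\delta,z):z\geq0,\ \delta\in\Delta_i(z)\}$ is a convex cone. The 100% region is described by $z_i\geq0$, $d_i-b_i\in\Delta_i(z_i)$ and $w=1$.

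The two generators of $\mathcal K(b)$ with index $i$ generate $\{zb+\delta\mathbf e_i: z\geq0,\ \delta\in\Delta_i(z)\}$. Summing over $i$, we see that $\mathcal K(b)$ is described by
$$z_i\geq0,\qquad d_i-wb_i\in\Delta_i(z_i).$$
For $\mathcal B$, take $z_i=d_iH\mathbf e_i$ and require $w\geq\mathbf 0$.

(b) For the first two sets, keep both lists of totals. For the sum, also split each $d_i$ as $d_i'+d_i''$. For the third set, add a total $\lambda$ with unrestricted contributions, and impose the convex conditions $\lambda>0$ and $(d_i,z_i,w)\in\lambda C_i$. $\square$

In particular, the conic hull $\mathcal K(b^1)+\cdots+\mathcal K(b^N)$ of $N$ cone rules has $N$ totals. The last part of (b) shows that a rule which is not a cone can be made into one at the cost of a single total. So the scale built into $\gamma$ does not handicap it.

**Some related literature.** Cai and Cai (1997) extend the 100% rule to changes in the other data of the problem. The tolerance regions of Wendell (1985) and Wondolowski (1991) are boxes computed from the basis, so they are rules without totals. The closest work to ours is that of Fampa and Lee (2026), whose negative results concern one rule and, in general dimension, the failure of exact equality.

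The structure in our definition is the familiar block-angular one of Dantzig and Wolfe (1960). Our first step, Lemma 3.1, is a convex version of the rectangle property of communication protocols (see Kushilevitz and Nisan 1997), a property that Yannakakis (1991) brought to polyhedral lower bounds. Dey, Iroume and Molinaro (2014) prove lower bounds for a different kind of restricted description, namely outer approximation by sparse inequalities.

## 3. Splitting a rule

When we bound $\gamma(\mathcal S)$ from above, we may assume that $\mathcal S$ is non-empty and that the $C_i$ are polytopes. Indeed, suppose that $\gamma(\mathcal S)>0$. Take a dense sequence in $\mathcal S$, fix a witness $(z_1,\ldots,z_m)$ for each of its points, and replace $C_i$ by the convex hull of the first $N$ triples $(d_i,z_i,w)$. The resulting rules increase with $N$, and their union contains the interior of $\mathcal S$. So their measures tend to $\gamma(\mathcal S)$. We make this assumption from now on.

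**Lemma 3.1.** *Let $\mathcal S$ be a valid rule with $r$ totals. Partition $\{1,\ldots,m\}$ into classes $J_1,\ldots,J_q$, and let $D_s$ be the coordinate projection onto $J_s$. There is a linear subspace*
$$E\subset\Bigl\{(u^1,\ldots,u^q)\in(\mathbb R^m)^q:\ \sum_su^s=\mathbf 0\Bigr\},\qquad \dim E\leq qr+1,$$
*such that for every $d\in\mathcal S$, some $u\in E$ satisfies $HD_sd\geq u^s$ for all $s$.*

*Proof.* Let $t=(t_1,\ldots,t_q)\in\mathbb R^{qr}$ stand for the subtotals of the classes. Let $P_s$ be the polyhedron of pairs $(v,t)$ such that $v$ is supported on $J_s$, and there are $z_i$ $(i\in J_s)$ with
$$\sum_{i\in J_s}z_i=t_s,\qquad (v_i,\,z_i,\,t_1+\cdots+t_q)\in C_i\quad(i\in J_s).$$
Then $d\in\mathcal S$ if and only if a single $t$ has $(D_sd,t)\in P_s$ for all $s$.

Fix $k$, and consider the linear program
$$\min\Bigl\{\sum_s(Hv^s)_k:\ (v^s,t^s)\in P_s,\ t^s=t\ \text{ for all } s,\ \ t \text{ free}\Bigr\}.$$
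It is feasible, and its value is non-negative because $\mathcal S$ is valid. Dualizing the equations $t^s=t$ gives vectors $\mu_{sk}$ with $\sum_s\mu_{sk}=\mathbf 0$ such that the numbers
$$a_{sk}:=\min\{(Hv)_k-\mu_{sk}^\top t:(v,t)\in P_s\}$$
are finite and have a non-negative sum over $s$. Decrease $a_{1k}$ so that this sum is zero.

Now put $u^s_k(t):=a_{sk}+\mu_{sk}^\top t$, and let $E$ be the span of the image of the affine map $t\mapsto u(t)$. $\square$

Two parameters of the basis enter our bound. We call $A$ *$\kappa$-regular* if
$$\|A\|\leq1\qquad\text{and}\qquad |Ax|\geq|x|/\kappa\ \ \text{ for all } x\geq\mathbf 0 .$$
Every matrix with condition number at most $\kappa$ has a $\kappa$-regular positive multiple. Regularity is weaker than a bound on the condition number, because it tests only non-negative $x$. The *skew* of $A$ is
$$\operatorname{sk}(A):=\frac1m\sum_{k=1}^m\Bigl(1-\frac{\|g^k\|_\infty^2}{|g^k|^2}\Bigr),$$
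the mean squared sine of the angle between a column and its nearest axis. It vanishes exactly when $\mathcal B$ is an orthant. Positive scalings of the columns change neither $\mathcal B$ nor the skew, so we may use them to achieve regularity.

**Lemma 3.2.** *Let $A$ be $\kappa$-regular with $\operatorname{sk}(A)\geq\eta>0$, and put $\alpha:=\eta/(32\kappa^2)$. There are a coordinate projection $D$ and an index set $T$ such that, for $\Pi:=HDA$, the block $\Pi_{TT^c}$ has at least $\alpha m$ singular values that are at least $\alpha$.*

*Proof.* First choose $D$ uniformly at random, and let $\pi_k:=|Dg^k|^2/|g^k|^2$. With $\omega_i:=(g^k_i)^2/|g^k|^2$, we have
$$\mathbb E\,\pi_k(1-\pi_k)=\tfrac14\Bigl(1-\sum_i\omega_i^2\Bigr)\geq\tfrac14\bigl(1-\max_i\omega_i\bigr).$$
So we can fix $D$ with $\sum_k\min\{\pi_k,1-\pi_k\}\geq\eta m/4$.

The matrix $\Pi$ is idempotent. Let $P$ and $P'$ be the orthogonal projectors onto its range and its kernel. Their diagonal entries lie in $[0,1]$, and their traces add up to $m$. Let $R$ be a diagonal matrix of independent uniform signs, and put $\Gamma:=R\Pi-\Pi R$. From $A\Pi=DA$, $\Pi P=P$ and $\Pi P'=0$, we get
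$$X:=(I-D)A\,\Gamma P=(I-D)ARP,\qquad X':=-DA\,\Gamma P'=DARP'.$$
Regularity gives $|g^k|\geq1/\kappa$. Hence
$$
\begin{aligned}
\mathbb E\bigl(\|X\|_F^2+\|X'\|_F^2\bigr)&=\sum_k|g^k|^2\bigl[(1-\pi_k)P_{kk}+\pi_kP'_{kk}\bigr]\\
&\geq\kappa^{-2}\sum_k\Bigl[\tfrac12(P_{kk}+P'_{kk})-\bigl|\tfrac12-\pi_k\bigr|\Bigr]\\
&=\kappa^{-2}\sum_k\min\{\pi_k,1-\pi_k\}\ \geq\ 8\alpha m .
\end{aligned}
$$
Fix $R$ so that one of $X,X'$ has squared Frobenius norm at least $4\alpha m$. That matrix has spectral norm at most $1$. So at least $4\alpha m-4\alpha^2m\geq2\alpha m$ of its singular values are at least $2\alpha$. It is obtained from $\Gamma$ by multiplying by contractions, so the same holds for $\Gamma$.

Let $T:=\{k:R_{kk}=1\}$. The non-zero singular values of $\Gamma$ are those of $2\Pi_{TT^c}$ together with those of $2\Pi_{T^cT}$. The result follows, after exchanging $T$ and $T^c$ if necessary. $\square$

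The last lemma makes the basic variables conditionally independent. It is the Hubbard–Stratonovich device, used in this way for spin systems by Bauerschmidt and Bodineau (2019).

**Lemma 3.3.** *Let $A$ be $\kappa$-regular, let $d$ have the law $\gamma$ conditioned on $\mathcal B$, and put $x:=Hd$. There is a random vector $\xi$ such that:*

(a) *given $\xi$, the $x_k$ are independent, with densities proportional to $\exp(-(t-\xi_k)^2/2)$ on $t\geq0$;*

(b) $\Pr(|\xi|>6\kappa\sqrt m)\leq2e^{-2m}$.

*Proof.* Let $G:=(I-A^\top A)^{1/2}$, and let $Z$ be a standard Gaussian vector independent of $x$. Put $\zeta:=Gx+Z$ and $\xi:=G\zeta$. On $x\geq\mathbf 0$, the density of $(x,\zeta)$ is proportional to
$$\exp\bigl(-\tfrac12|Ax|^2-\tfrac12|\zeta-Gx|^2\bigr)=\exp\bigl(-\tfrac12|x|^2+\xi^\top x-\tfrac12|\zeta|^2\bigr),$$
which gives (a). Next, $|\xi|\leq|x|+|Z|\leq\kappa|d|+|Z|$. Because $\mathcal B$ is a cone, $|d|$ has the same law as $|Z|$. This gives (b). $\square$

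## 4. General bases

We use two published results, in the following special cases.

**Restricted invertibility** (Spielman and Srivastava 2012, Theorem 2, sharpening Bourgain and Tzafriri). If $W$ is an orthogonal projector of rank $j$ on $\mathbb R^n$, then some set $T$ of at least $\lfloor j/4\rfloor$ indices has $W_{TT}\succeq\frac{j}{4n}I$.

**Marginals of product measures** (Rudelson and Vershynin 2015; the constant is from Livshyts, Paouris and Pivovarov 2016, Theorem 1.1). Suppose that a random vector has independent coordinates with densities at most $\Lambda$. Then its orthogonal projection onto any $n$-dimensional subspace has density at most $(\sqrt2\Lambda)^n$. Consequently, the projection lies in a given ball of radius $s\sqrt n$ with probability at most $(2\sqrt{\pi e}\,\Lambda s)^n$.

The idea of the proof is as follows. Lemma 3.1 writes each basic variable as a sum of two non-negative parts. When a basic variable is nearly zero, both parts are nearly zero, which is an extra near-equation on $d$. A typical feasible right-hand side has linearly many small basic variables. Lemma 3.2 makes many of the resulting equations independent, and $r$ totals can absorb only $O(r)$ of them.

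**Theorem 4.1.** *For all $\kappa\geq1$ and $\eta>0$, there is a $c>0$ with the following property. If $A$ is $\kappa$-regular and $\operatorname{sk}(A)\geq\eta$, then every valid additive rule $\mathcal S$ with at most $cm$ totals has*
$$\sigma(\mathcal S)\leq4e^{-cm}.$$

*Proof.* Take $\alpha$, $D$, $\Pi$ and $T$ from Lemma 3.2, and $d$, $x$ and $\xi$ from Lemma 3.3. Then $\sigma(\mathcal S)=\Pr(d\in\mathcal S)$.

Put $M:=6\kappa\sqrt{2/\alpha}$. Choose $\Lambda\geq1$, depending only on $M$, so that whenever $|\xi_k|\leq M$, the conditional density of $x_k$ is at most $\Lambda$ everywhere and at least $1/\Lambda$ on $[0,1]$. Set
$$\lambda:=\sqrt{\alpha^3/8},\qquad\delta:=\frac{\lambda}{25\Lambda},\qquad\tau:=\frac{\alpha\delta}{32\Lambda},\qquad c:=\frac\tau8 .$$
If $m<4/\tau$, then $4e^{-cm}>1$ and there is nothing to prove. So assume that $m\geq4/\tau$, which implies $m\geq8/\alpha$.

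Apply Lemma 3.1 to the two classes defined by $D$ and $I-D$. As $HDd=\Pi x$, we obtain a subspace $E\subset\mathbb R^m$, of dimension at most $2cm+1\leq\tau m/2$, such that
$$d\in\mathcal S\quad\Longrightarrow\quad \mathbf 0\leq\Pi x-u\leq x\ \text{ for some } u\in E.\tag{1}$$

*A well-conditioned block.* Condition on a value of $\xi$ with $|\xi|\leq6\kappa\sqrt m$. At most $\alpha m/2$ indices have $|\xi_k|>M$. Delete them from $T$ and from $T^c$, leaving sets $T_1$ and $F$. By interlacing, $\Pi_{T_1F}$ has $j\geq\alpha m/2$ singular values that are at least $\alpha$. Hence $\Pi_{T_1F}\Pi_{T_1F}^\top\succeq\alpha^2W$ for an orthogonal projector $W$ of rank $j$.

Restricted invertibility gives $T_2\subset T_1$ with $|T_2|\geq\alpha m/16$ and $W_{T_2T_2}\succeq(\alpha/8)I$. Therefore
$$\Pi_{T'F}\Pi_{T'F}^\top\succeq\lambda^2I\qquad\text{for every non-empty } T'\subset T_2.\tag{2}$$

*Many small basic variables.* Let $T':=\{k\in T_2:x_k\leq\delta\}$ and $n:=|T'|$. The indices of $T_2$ enter $T'$ independently, each with probability at least $\delta/\Lambda$. So $n$ has mean at least $2\tau m$. By the Chernoff bound, $n\geq\tau m$ except with probability at most $e^{-\tau m/4}$.

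*The extra equations.* Condition further on the $x_k$ with $k\notin F$. These determine $T'$, because $T_2$ and $F$ are disjoint. Suppose that $n\geq\tau m$. The restriction of $E$ to the coordinates $T'$ has dimension at most $n/2$, so its orthogonal complement in $\mathbb R^{T'}$ has dimension $n'\geq n/2$. Let the rows of $V$ be an orthonormal basis of that complement.

If $d\in\mathcal S$, then (1) gives $|(\Pi x-u)_{T'}|\leq\delta\sqrt n$. Multiplying by $V$ eliminates $u$, and leaves
$$|V\Pi_{T'F}\,x_F+v|\leq\delta\sqrt{2n'},$$
where $v$ is fixed by the conditioning. By (2), all $n'$ singular values of $V\Pi_{T'F}$ are at least $\lambda$. So the orthogonal projection of $x_F$ onto the row space of this matrix lies in a fixed ball of radius $\delta\sqrt{2n'}/\lambda$.

The coordinates of $x_F$ are still independent, with densities at most $\Lambda$. Hence this event has conditional probability at most
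$$\bigl(2\sqrt{2\pi e}\,\Lambda\delta/\lambda\bigr)^{n'}=\bigl(2\sqrt{2\pi e}/25\bigr)^{n'}\leq e^{-n'}\leq e^{-\tau m/2}.$$
Altogether, $\sigma(\mathcal S)\leq2e^{-2m}+e^{-\tau m/4}+e^{-\tau m/2}\leq4e^{-cm}$. $\square$

By Proposition 2.1, we have the following consequence.

**Corollary 4.2.** *Under the hypotheses of Theorem 4.1, $\sigma(\mathcal K(b))\leq4e^{-cm}$ for every $b\in\mathcal B$. More generally, for $N\leq cm$ and all $b^1,\ldots,b^N\in\mathcal B$,*
$$\sigma\bigl(\mathcal K(b^1)+\cdots+\mathcal K(b^N)\bigr)\leq4e^{-cm}.$$

The right-hand sides may be chosen adaptively, or with the basis in full view. The range $N\leq cm$ is best possible up to the value of $c$, because $\mathcal K(g^1)+\cdots+\mathcal K(g^m)=\mathcal B$.

**Example 4.3.** Let $A$ be a non-negative integer basis with all row and column sums at most $t$, as in a packing or covering problem of bounded degree. Then $\|A\|\leq t$, and $|Ax|^2\geq\sum_k|g^k|^2x_k^2\geq|x|^2$ for $x\geq\mathbf 0$. So $A/t$ is $t$-regular, however large its condition number is. If a fraction $f$ of the columns have at least two non-zeros, then $\operatorname{sk}(A)\geq f/t^2$. Thus Theorem 4.1 applies, with $c$ depending only on $t$ and $f>0$. $\clubsuit$

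**Example 4.4.** Let $A$ have independent standard-normal entries, as in the experiments of Fampa and Lee. For a closed set $\Theta$ of unit vectors and a standard Gaussian vector $Z$, Gordon (1988) proves
$$\mathbb E\min_{x\in\Theta}|Ax|\geq\mathbb E|Z|-\mathbb E\max_{x\in\Theta}Z^\top x.$$
For the non-negative unit vectors, the last expectation is at most $\mathbb E|Z^+|\leq\sqrt{m/2}$. Also $\mathbb E\|A\|\leq2\sqrt m$. By Gaussian concentration, $A/(3\sqrt m)$ is $12$-regular with probability tending to $1$.

With probability tending to $1$, all entries are also $O(\sqrt{\log m})$, and then the skew exceeds $1/2$. On this event, Theorem 4.1 applies to all rules at once, with an absolute constant $c$. $\clubsuit$

**Remark 4.5.** Regularity cannot be dropped. The matrix $A=I+\mathbf e\mathbf e^\top/\sqrt m$ has skew tending to $1/2$. Yet $\mathcal B$ is described by $d_i\geq w/(m+\sqrt m)$ with $w=\sum_jd_j$, so it is itself a rule with one total.

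## 5. Banded bases

We say that $A$ has bandwidth $p$ if $A_{ik}=0$ whenever $|i-k|>p$. For well-conditioned banded bases, the skew decides whether the exponential loss occurs. When the loss does not occur, a box already avoids it.

**Theorem 5.1.** *Fix $p$ and $\kappa$. For each $m$, let $A$ be an $m\times m$ basis of bandwidth $p$ and condition number at most $\kappa$. As $m\to\infty$, the following are equivalent:*

(i) $\operatorname{sk}(A)\to0$;

(ii) *there are valid boxes with share $e^{-o(m)}$;*

(iii) *there are valid additive rules with $o(m)$ totals and share $e^{-o(m)}$.*

*Proof.* Clearly (ii) implies (iii). Theorem 4.1, applied along a subsequence, shows that (iii) implies (i). So assume (i), and scale $A$ so that its singular values lie in $[1/\kappa,1]$.

*Normalization.* Call a column *good* if its distance to the nearest axis is less than $1/(2\kappa)$. All but $o(m)$ columns are good. Two good columns cannot have the same nearest axis. Otherwise, a combination of them with a unit coefficient vector would vanish in that coordinate and have norm less than $1/\kappa$.

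Keep the entry of largest modulus in each good column, and fill the unused rows and columns with ones to obtain a generalized permutation matrix $A_0$. Its non-zero entries have moduli in $[1/(2\kappa),1]$, and $\|A-A_0\|_F=o(\sqrt m)$. Reflecting coordinates, we may assume that $A_0\geq0$. Then $Y:=AA_0^{-1}$ has singular values in $[1/\kappa,2\kappa]$, and
$$\mathcal B=Y\mathbb R^m_+,\qquad\|Y-I\|_F=o(\sqrt m).$$
Each row of $Y$ has at most $2p+1$ non-zeros, and each row of $Y^\top Y$ has at most $4p+1$.

*The size of $\mathcal B$.* Fix $0<\epsilon<\kappa^{-2}$. Let $K$ index the rows of $Y^\top Y-I$ that contain an entry of modulus greater than $\epsilon/(4p+1)$. Then $|K|=o(m)$, and $Y^\top Y$ is within $\epsilon$ of $(Y^\top Y)_{KK}\oplus I$ in spectral norm. Hence
$$|Yx|^2\geq(\kappa^{-2}-\epsilon)|x_K|^2+(1-\epsilon)|x_{K^c}|^2 .$$
Also $|\det Y|\leq(\|Y\|_F^2/m)^{m/2}=e^{o(m)}$. Substituting $d=Yx$ in the Gaussian integral gives $\gamma(\mathcal B)\leq2^{-m}(1-\epsilon)^{-m/2}e^{o(m)}$. As $\epsilon$ is arbitrary, $\gamma(\mathcal B)\leq2^{-m}e^{o(m)}$.

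*A large box.* The entries of $H$ decay geometrically away from the diagonal, uniformly in $m$ (Demko, Moss and Smith 1984). Indeed, $H=\sum_{j\geq0}(I-A^\top A)^jA^\top$, and the $j$-th term has bandwidth $(2j+1)p$ and norm at most $(1-\kappa^{-2})^j$.

Now $Y^{-1}=A_0H$. So for each $\epsilon>0$ there is an $n$, independent of $m$, such that every row of $Y^{-1}-I$ has $\ell_1$ norm at most $\epsilon$ outside some $n$ positions. Let $t_k$ be the $\ell_1$ norm of row $k$ of $Y^{-1}$. By Cauchy–Schwarz,
$$|t-\mathbf e|\leq\sqrt n\,\|Y^{-1}-I\|_F+\epsilon\sqrt m .$$
Since $\|Y^{-1}-I\|_F\leq\kappa\|Y-I\|_F$, we get $|t-\mathbf e|=o(\sqrt m)$. The rows of $Y$ are sparse, so $|Y\mathbf e-\mathbf e|=o(\sqrt m)$, and therefore $|Yt-\mathbf e|=o(\sqrt m)$.

For fixed $M>0$, the box $M(Yt+[-1,1]^m)$ is valid, by the definition of $t$. It is the translate of $[0,2M]^m$ by a vector of length $o(\sqrt m)$. So its measure is at least $(\Phi(2M)-\frac12)^me^{-o(m)}$. Letting $M$ grow sufficiently slowly gives (ii). $\square$

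### 5.1. The AR(1) family

Fix $\rho\in(0,1)$. Let $H_{ki}:=\rho^{|k-i|}$, so that $A$ is the tridiagonal AR(1) precision matrix studied by Fampa and Lee. We write $\mathcal B_m$ for its cone, and put $\nu:=(1+\rho)/(1-\rho)$.

The column sums of $A$ are $1/(1+\rho)$ at the two ends and $1/\nu$ elsewhere, so they lie in $[1/\nu,1]$. The columns of $A$ and of $H$ have $\ell_1$ norm at most $\nu$. Hence
$$\|Hv\|_1\leq\nu\,\mathbf e^\top v\quad\text{and}\quad\|v\|_1\leq\nu^2\,\mathbf e^\top v\qquad(v\in\mathcal B_m).\tag{3}$$
As $\log\Phi$ is concave, it lies below its tangent at $0$. With $a:=\sqrt{2/\pi}$, this says that
$$2\Phi(-t)\leq e^{-at}\qquad(t\in\mathbb R).\tag{4}$$

**The size of the feasibility cone.** Because $H\geq0$, the orthant $\mathbb R^m_+$ is a valid rule. It has no totals, uses no ranges, and has measure $2^{-m}$. The cone $\mathcal B_m$ is exponentially larger.

**Proposition 5.2.** *The limit $\theta(\rho):=\lim_m2\gamma(\mathcal B_m)^{1/m}$ exists, and*
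$$\Bigl(1+\frac4\pi\arctan\rho\Bigr)^{1/2}\leq\theta(\rho)\leq2 .$$
*Moreover, $\theta(\rho)\to2$ as $\rho\to1$.*

*Proof.* Padding a point of $\mathcal B_m$ with zeros, at either end, gives a point of the larger cone. Indeed, each new basic variable is a positive multiple of the first or the last old one. So $\mathcal B_m\times\mathcal B_n\subset\mathcal B_{m+n}$. By Fekete's lemma, the limit exists and equals the supremum over $m$.

The cone $\mathcal B_2$ has angle $\pi/2+2\arctan\rho$, which gives the lower bound. For fixed $m$, the cone $\mathcal B_m$ tends to a half-space as $\rho\to1$. So $\liminf_{\rho\to1}\theta(\rho)\geq2^{1-1/m}$ for every $m$. $\square$

**The best additive rule.** On the exponential scale, nothing with $o(m)$ totals does better than the orthant.

**Theorem 5.3.** *There is a $C$, depending only on $\rho$, such that for $1\leq r\leq m$, every valid additive rule with $r$ totals has*
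$$\gamma(\mathcal S)\leq2^{-m}\exp\bigl(Cr\log^2(2m/r)\bigr).$$
*Consequently, if $r=o(m)$, the supremum of the shares of valid rules with $r$ totals is $\theta(\rho)^{-m+o(m)}$.*

*Proof.* We cover $\mathcal S$ by a few translated orthants. Put $t:=m/r$. The points with $\|d\|_1>3m$ have measure at most $e^{-2m}\leq2^{-m}$. Every other point lies in a box $Q=\prod_i[-M_i,M_i]$, where $M_i=3t(n_i+1)$ and the $n_i$ are non-negative integers with sum at most $r$. There are $\binom{m+r}{r}\leq(2et)^r$ such boxes, and each has $\|M\|_1\leq6t^2r$. Fix one of them.

Let $n\geq0$ be the least integer with $\rho^n\leq t^{-2}$, and put $q:=2n+1$ and $\epsilon:=1/(qt^2)$. Apply Lemma 3.1 to the residue classes modulo $q$.

If $d\in\mathcal S\cap Q$, its vector $u\in E$ has $u^s\leq HD_sM$ for all $s$. As the $u^s$ sum to zero, $-HM\leq u^s\leq HM$. Thus $u$ lies in the unit ball of $E$ for the norm $\max_{s,k}|u^s_k|/(HM)_k$. That ball has an $\epsilon$-net of at most $(3/\epsilon)^{qr+1}$ points $\bar u$. So $\mathcal S\cap Q$ is covered by the sets
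$$\mathcal R:=\{d\in Q:\ HD_sd\geq\bar u^s-\epsilon HM\ \text{ for all } s\}.$$
Each $\mathcal R$ is a Cartesian product of compact sets, one for each class. Its points satisfy $Hd\geq-t^{-2}HM$.

Suppose that $\mathcal R$ is non-empty, and let $y_i:=\min\{d_i:d\in\mathcal R\}$. For any $k$, the indices $i$ with $|i-k|\leq n$ lie in distinct classes. So a single $d\in\mathcal R$ has $d_i=y_i$ for all of them. Comparing $y$ with this $d$ gives
$$(Hy)_k\geq-t^{-2}(HM)_k-2\sum_{i:\,|i-k|>n}\rho^{|i-k|}M_i .$$
Multiply by the $k$-th column sum of $A$, which lies in $(0,1]$, and add over $k$. We get
$$\mathbf e^\top y\geq-\Bigl(\nu t^{-2}+\frac{4\rho^{n+1}}{1-\rho}\Bigr)\|M\|_1\geq-18\nu r .$$
By (4),
$$\gamma(\mathcal R)\leq\prod_i\Phi(-y_i)\leq2^{-m}e^{18\nu r}.$$
There are at most $(2et)^r(3qt^2)^{qr+1}$ sets $\mathcal R$ in all, and $q=O(\log2t)$. This proves the bound. The last statement follows from it, from the validity of the orthant, and from Proposition 5.2. $\square$

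**Remark 5.4.** The bound is best possible up to $C$ and the logarithmic factor. For $r\geq2$, the rule $\mathcal B_r\times\mathbb R_+^{m-r}$ is valid and has $r$ totals. Its measure is at least $2^{-m}(1+\frac4\pi\arctan\rho)^{\lfloor r/2\rfloor}$.

Also, the orthant has share at least $2^{1-m}$, while this family has condition number at most $\nu^2$ and skew bounded below. So the conclusion of Theorem 4.1 cannot be improved to faster than exponential decay.

**The cone rule.** For the cone rule itself, the gain over the orthant is bounded, and its infimum can be found exactly.

**Theorem 5.5.** *For every $m\geq2$ and every $b$ in the interior of $\mathcal B_m$,*
$$1+\frac2\pi\arctan\rho^{m-1}\ \leq\ 2^m\gamma(\mathcal K(b))\ \leq\ 2(1+\nu^2)^{2\nu+1}.$$
*The left side is the infimum over such $b$, and it is not attained if $m\geq3$.*

*Proof.* As $H>0$, every $U_i$ is infinite, and $\ell_i:=-L_i=\min_k(Hb)_k/H_{ki}$ lies in $(0,(Hb)_i]$. Thus $\mathcal K(b)$ is generated by the $\mathbf e_i$ and by the points $v^i:=b-\ell_i\mathbf e_i$, which lie on the boundary of $\mathcal B_m$.

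*The upper bound.* Scale $b$ so that $\mathbf e^\top b=1$. By (3), $\sum_i\ell_i\leq\nu$ and $\|v^i\|_1\leq\nu^2(1-\ell_i)$. In particular $\ell_i\leq1$, with equality only if $v^i=\mathbf 0$. Let $\ell_h$ be the largest of the $\ell_i$. For $i\neq h$,
$$\ell_i+\ell_h=\|v^i-v^h\|_1\leq\nu^2(2-\ell_i-\ell_h),$$
so $\ell_i\leq\nu^2/(1+\nu^2)$. By convexity, $-\log(1-\ell_i)\leq2\ell_i\log(1+\nu^2)$. Therefore
$$\Psi:=\prod_{i\neq h}(1-\ell_i)^{-1}\leq(1+\nu^2)^{2\nu}.$$

The map $t\mapsto-\log(2\Phi(-t))$ carries the standard normal law to the density $\frac12e^{-s}$ on $s>-\log2$. Apply it to each coordinate of $d$. By (4), the image of $d$ is at least $ad$, so it lies in $\mathcal K(b)$ whenever $d$ does. Hence
$$2^m\gamma(\mathcal K(b))\leq\int_{\mathcal K(b)}e^{-\mathbf e^\top y}\,dy.\tag{5}$$

We next cover $\mathcal K(b)$ by cones with $m$ generators, much as in Appendix A of Fampa and Lee (2026). If $d\in\mathcal K(b)$, the function $f(w):=\sum_i(wb_i-d_i)^+/\ell_i-w$ is non-positive at some $w\geq0$. As $f(0)\geq0$, it has a root $w\geq0$. At that root,
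$$d=\sum_i\frac{(wb_i-d_i)^+}{\ell_i}\,v^i+\sum_i(d_i-wb_i)^+\,\mathbf e_i .$$
So $d$ lies in the cone generated by $\{v^i:i\in S\}\cup\{\mathbf e_i:i\notin S\}$, for some index set $S$.

If $v^h=\mathbf 0$, the cones with $h\in S$ have measure zero, and we omit them. For any other $S$, the integral of $e^{-\mathbf e^\top y}$ over the cone is the absolute determinant of the generators divided by the product of their coordinate sums. This equals
$$\Bigl|1-\sum_{i\in S}\frac{b_i}{\ell_i}\Bigr|\;\omega_S,\qquad\text{where }\ \omega_S:=\prod_{i\in S}\frac{\ell_i}{1-\ell_i}.$$
Summing over the sets $S$ that avoid $h$, we have $\sum_S\omega_S=\Psi$, and $\sum_{S\ni j}\omega_S=\Psi\ell_j$ for $j\neq h$. So these sets contribute at most $\Psi(1+\|b\|_1)\leq\Psi(1+\nu^2)$. Using $\ell_h\leq1$, the sets $S\cup\{h\}$ contribute at most
$$\sum_{S\not\ni h}\frac{\omega_S}{1-\ell_h}\Bigl(|b_h-\ell_h|+\sum_{j\in S}\frac{|b_j|}{\ell_j}\Bigr)\leq\frac{\Psi\,\|v^h\|_1}{1-\ell_h}\leq\Psi\nu^2 .$$
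With (5), this proves the upper bound.

*The lower bound.* The $v^i$ are distinct, so one of them, say $v$, is non-zero. Then $\mathcal K(b)$ contains $\mathcal C(v):=\mathbb R_+v+\mathbb R^m_+$. As $v$ is on the boundary, $\sum_i\rho^{|k-i|}v_i=0$ for some $k$. So $v$ has entries of both signs, and $\|v^-\|_1\geq\rho^{m-1}\|v^+\|_1$. Scale $v$ so that $\|v^+\|_1=1$.

A point $d$ lies in $\mathcal C(v)$ exactly when $d_i\geq0$ wherever $v_i\geq0$, and $d_j\geq-X|v_j|$ wherever $v_j<0$, with $X:=\min\{d_i/v_i:v_i>0\}$. Conditioning on the first set of inequalities gives
$$2^m\gamma(\mathcal C(v))=\mathbb E\prod_{j:\,v_j<0}2\Phi(X|v_j|),\qquad\Pr(X>t)=\prod_{i:\,v_i>0}2\Phi(-tv_i)\quad(t\geq0).$$
The function $\log(2\Phi)$ is concave and vanishes at $0$, so it is subadditive on each half-line. Hence the first product is at least $2\Phi(\rho^{m-1}X)$, and the second is at least $2\Phi(-t)$. So $X$ stochastically dominates $|Z|$, for a standard normal $Z$. Therefore
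$$2^m\gamma(\mathcal C(v))\geq\mathbb E\,2\Phi(\rho^{m-1}|Z|)=1+\frac2\pi\arctan\rho^{m-1}.$$

*Sharpness.* Equality holds throughout the last step for $b^*:=\mathbf e_1-\rho^{m-1}\mathbf e_m$. This point lies in $\mathcal B_m$, and $(Hb^*)_m=0$. Let $b\to b^*$ along a sequence of interior points. Then every $\ell_i\to0$, so every $v^i\to b^*$.

If $d\in\mathcal K(b)$ for infinitely many terms of the sequence, then its coefficients on the generators stay bounded, because $\mathbf e^\top b^*>0$. So $d\in\mathcal C(b^*)$. By Fatou's lemma, $\limsup\gamma(\mathcal K(b))\leq\gamma(\mathcal C(b^*))$, which identifies the infimum.

Finally, if $m\geq3$, the $v^i$ are not collinear, so some $v^j$ is off the ray of $v$. Because $H>0$, that ray contains every boundary point of $\mathcal B_m$ that lies in $\mathcal C(v)$. So $v^j\notin\mathcal C(v)$. The closed convex cone $\mathcal K(b)$ then strictly contains the full-dimensional closed cone $\mathcal C(v)$, and has larger measure. $\square$

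**Corollary 5.6.** *For the AR(1) family with fixed $\rho$, and for interior $b$, the ratio $\sigma_m$ is within a factor depending only on $\rho$ of $2^{-m}/\gamma(\mathcal B_m)$. In particular, $\sigma_m^{1/m}\to1/\theta(\rho)<1$, uniformly in $b$. At $m=3$,*
$$\inf_b\sigma_3=\frac{\frac18+\frac1{4\pi}\arctan\rho^2}{\gamma(\mathcal B_3)},$$
*and the infimum is not attained.*

Fampa and Lee (2026, §8.1) obtained the last expression as the limit at $b^*$, and gave numerical evidence that it is the infimum. They also report that the best case at $m=3$ tends to $1$ as $\rho\to1$. Taking the limits in the other order gives the opposite picture: by Proposition 5.2, the fraction captured per constraint, $1/\theta(\rho)$, tends to $1/2$.

## 6. Looking forward

Our bounds concern the form of a rule, and are not bounds on running time. A user who knows a tridiagonal basis can test feasibility exactly in linear time, by elimination. Likewise, Corollary 4.2 bounds the conic hull of the regions certified by several reports. It does not bound what could be deduced about the entries of $A$ from those reports.

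The constant $c$ in Theorem 4.1 is very small, so that theorem is informative only for large $m$. It would be useful to know the true exponent for the standard-normal ensemble, where the decay may well be faster than exponential. We also do not know whether Theorem 5.1 has an analogue for dense bases, or whether the factor $\log^2(2m/r)$ in Theorem 5.3 can be removed. For the cone rule, the upper constant in Theorem 5.5 is not optimized, and the exact best case as $m\to\infty$ remains open.

## References

Bauerschmidt R, Bodineau T (2019) A very simple proof of the LSI for high temperature spin systems. *Journal of Functional Analysis* 276:2582–2588.

Bradley SP, Hax AC, Magnanti TL (1977) *Applied Mathematical Programming* (Addison-Wesley).

Cai P, Cai JY (1997) On the 100% rule of sensitivity analysis in linear programming. *Computing and Combinatorics*, 460–469 (Springer).

Dantzig GB, Wolfe P (1960) Decomposition principle for linear programs. *Operations Research* 8:101–111.

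Demko S, Moss WF, Smith PW (1984) Decay rates for inverses of band matrices. *Mathematics of Computation* 43:491–499.

Dey SS, Iroume A, Molinaro M (2014) Some lower bounds on sparse outer approximations of polytopes. arXiv:1412.3765.

Fampa M, Lee J (2026) On the 100% rule of linear programming. arXiv:2610.12665.

Gordon Y (1988) On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics 1317, 84–106 (Springer).

Kushilevitz E, Nisan N (1997) *Communication Complexity* (Cambridge University Press).

Livshyts G, Paouris G, Pivovarov P (2016) On sharp bounds for marginal densities of product measures. *Israel Journal of Mathematics* 216:877–889. arXiv:1507.07949.

Rudelson M, Vershynin R (2015) Small ball probabilities for linear images of high-dimensional distributions. *International Mathematics Research Notices* 2015:9594–9617.

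Spielman DA, Srivastava N (2012) An elementary proof of the restricted invertibility theorem. *Israel Journal of Mathematics* 190:83–91. arXiv:0911.1114.

Wendell RE (1985) The tolerance approach to sensitivity analysis in linear programming. *Management Science* 31:564–578.

Wondolowski FR (1991) A generalization of Wendell's tolerance approach to sensitivity analysis in linear programming. *Decision Sciences* 22:792–811.

Yannakakis M (1991) Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences* 43:441–466.
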